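\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]

\def \ep{\hbox{ }\hfill$\Box$}
\def \R{\mathbb{R}}

\begin{document}

\title{Strong $P$ Lifts of Tensor Complementarity Problems: An Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strong $P$ tensor is a tensor ${\cal A}$ for which $x\mapsto{\cal A}x^{m-1}$ is a $P$-function on all of $\R^n$. Its complementarity problem has exactly one solution for every constant term (the GUS-property). We determine how much this class covers once auxiliary variables are allowed. Say that a map on $\R^k$ has a strong $P$ lift if it is the solution map of a strong $P$ tensor, of unrestricted order and dimension, composed on both sides with polynomial maps. We prove that a map has such a lift if and only if each of its components is a continuous selection of finitely many continuous functions on $\R^k$, each of which is, at generic points, the only real root of a polynomial equation. A $P$-matrix theorem for tensors follows: a tensor has the GUS-property and its solution map has a strong $P$ lift if and only if every principal sub-tensor defines an orientation-preserving bijection of its real coordinate space. In particular, there is a nonempty open set of fourth order $P$ tensors that have the GUS-property and no strong $P$ lift. We also identify the numbers that occur in solutions of strong $P$ tensor problems with rational data. \vspace{3mm}

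\noindent {\bf Key words:}\hspace{2mm} Tensor complementarity problem; Global uniqueness and solvability; Strong $P$ tensor; Extended formulation; Semialgebraic function \vspace{3mm}

\noindent {\bf Mathematics Subject Classifications:}\hspace{2mm} 90C33; 15A69; 14P10; 12J10
\end{abstract}

\section{Introduction}

The $P$-matrices are exactly the matrices whose linear complementarity problem has one solution for every constant term \cite{stw58}. Song and Qi \cite{sq15} asked whether $P$ tensors play the same role for the tensor complementarity problem. Bai, Huang and Wang \cite{bhw16} showed that both implications fail. As a replacement they introduced strong $P$ tensors, and proved that these have the property of global uniqueness and solvability (GUS-property). Other sufficient conditions and extensions followed \cite{glqx15,llv18,whq18}, and Gowda \cite{g17} showed that for a tensor, uniqueness for all constant terms already implies solvability.

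The strong $P$ condition is not necessary for the GUS-property. This fact alone says little about its reach, because a problem may acquire a good property when it is rewritten with auxiliary variables. In the linear theory such rewriting is always possible. Every continuous piecewise affine function is a max--min of affine functions \cite{o02}, and hence can be read off from a linear complementarity problem with a triangular $P$-matrix; compare \cite{el81}. {\it Can every uniquely solvable tensor complementarity problem be rewritten as a problem with a strong $P$ tensor? If not, which ones can?}

We answer both questions, with the following notion of rewriting. The new tensor may have any order and dimension, its constant term may depend polynomially on the data, and the answer may be any polynomial in its solution. We call this a {\it strong $P$ lift}. A continuous function on $\R^k$ is called {\it monoreal} if, at generic points, its value is the only real root of a fixed polynomial equation. Our main result (Theorem \ref{thm-main}) is that {\it a map on $\R^k$ has a strong $P$ lift if and only if each of its components is a continuous selection of finitely many monoreal functions}. Thus the presence of a second real root is an obstruction that no auxiliary variables can remove, and it is the only obstruction. The main step (Theorem \ref{thm-tower}) is that every monoreal function can be computed by solving finitely many strictly monotone polynomial systems in succession. The polynomial defining the function need not be monotone or monic, and it may vanish identically on some fibres. We give no bound on the order or the dimension of the lift.

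For tensors this yields a counterpart of the $P$-matrix theorem (Theorem \ref{thm-stw}): {\it a tensor has the GUS-property and a strong $P$ lift if and only if all its principal sub-tensors define orientation-preserving bijections}. For matrices the latter condition says that all principal minors are positive. For higher orders it holds for some tensors that are not strong $P$ tensors, and it fails on a nonempty open set of $P$ tensors with the GUS-property. The obstruction also has an arithmetic form (Theorem \ref{thm-num}). For instance, $\sqrt[3]{2}$ is a coordinate of the solution of a strong $P$ tensor problem with rational data, while $\sqrt2$ never is.

The closest earlier results that we know belong to real algebraic geometry. Gonz\'alez-Vega, Lombardi and Mah\'e \cite{glm98} generate the continuous functions that are integral over the polynomial ring from virtual roots and lattice operations. Our final passage from pieces to a continuous selection is an argument of that Pierce--Birkhoff type. Monoreal polynomials over a field, with their odd degree and their unique lifting of real embeddings, are studied by Fichou, Monnier and Quarez \cite{fmq26}, whose term we borrow. Continuous rational functions are the monoreal functions defined by an equation of degree one. Our restriction to subvarieties and our induction over them are modelled on the theory of those functions \cite{kn15,fhmm16}. To our knowledge, neither the construction by monotone equations nor the characterization of lifts has appeared before.

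Sect. 2 fixes the definitions and states the facts from real algebra that we use. Sect. 3 treats monoreal functions and proves that they are necessary for a lift. Sect. 4 computes them by monotone equations, and Sect. 5 turns these equations into a strong $P$ tensor. Sect. 6 contains the consequences for tensors and for numbers, and Sect. 7 concludes.

\section{Preliminaries}

Let $T_{m,n}$, $m\geq2$, be the set of real tensors of order $m$ and dimension $n$, and let $[n]=\{1,\ldots,n\}$. For ${\cal A}\in T_{m,n}$ we write $F(x)={\cal A}x^{m-1}$, so that
$$
F_i(x)=\sum_{i_2,\ldots,i_m} a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
$$
Every homogeneous polynomial map $\R^n\to\R^n$ of degree $m-1$ has this form. The problem TCP$(q,{\cal A})$ asks for $x$ with
$$
x\geq0,\quad F(x)+q\geq0,\quad x^T(F(x)+q)=0.
$$
If there is exactly one solution for every $q$, then ${\cal A}$ has the {\bf GUS-property}, and we denote the solution by $x_{\cal A}(q)$. For $\emptyset\neq I\subseteq[n]$, the principal sub-tensor indexed by $I$ defines the map
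$$
F_I:\R^I\to\R^I,\qquad F_I(x_I)=(F(x_I,0))_I.
$$
We write $x_+$ for the componentwise positive part, $x^{[d]}$ for the componentwise power, ${\bf 1}$ for the vector of ones, and $|x|^2=\sum_ix_i^2$.

\begin{Definition}[\cite{bhw16}]
A map $F$ is a {\bf $P$-function} on $\R^n$ if $\max_i(x_i-y_i)(F_i(x)-F_i(y))>0$ for all $x\neq y$ in $\R^n$. A tensor ${\cal A}$ is a {\bf strong $P$ tensor} if ${\cal A}x^{m-1}$ is a $P$-function on $\R^n$, and a {\bf $P$ tensor} if this inequality holds for $y=0$ and all $x\neq0$.
\end{Definition}

We recall from \cite{bhw16} that TCP$(q,{\cal A})$ is solvable for every $P$ tensor, that strong $P$ tensors have the GUS-property, and that their principal sub-tensors are strong $P$ tensors.

\begin{Lemma}\label{lem-homeo}
An injective homogeneous polynomial map $\R^n\to\R^n$ is a homeomorphism of $\R^n$. This applies to every $F_I$ when ${\cal A}$ is a strong $P$ tensor.
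\end{Lemma}

{\bf Proof.} The map vanishes only at $0$, so it is proper by homogeneity, and hence closed. It is open by invariance of domain. Finally, $P$-functions are injective. \ep

\begin{Definition}\label{def-lift}
A map $f:\R^k\to\R^l$ has a {\bf strong $P$ lift} if there are a strong $P$ tensor ${\cal B}$, of any order and dimension, and polynomial maps $\beta,\pi$ such that
$$
f(p)=\pi(x_{\cal B}(\beta(p)))\quad\mbox{for all } p\in\R^k.
$$
A tensor ${\cal A}$ with the GUS-property has a strong $P$ lift if $x_{\cal A}$ has one.
\end{Definition}

\begin{Definition}\label{def-mono}
A continuous function $g:\R^k\to\R$ is {\bf monoreal} if there is a nonzero real polynomial $P(p,y)$ such that
\begin{equation}\label{e-mono}
(y-g(p))\,P(p,y)\geq0\quad\mbox{for all }(p,y)\in\R^k\times\R.
\end{equation}
A {\bf continuous selection} of $g_1,\ldots,g_J$ is a continuous function $f$ with $f(p)\in\{g_1(p),\ldots,g_J(p)\}$ for all $p$.
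\end{Definition}

Lemma \ref{lem-mono} will show that this agrees with the description in the introduction. A monoreal function is semialgebraic: (\ref{e-mono}) determines $g(p)$ whenever $P(p,\cdot)\not\equiv0$, and continuity determines the other values.

We use the following standard facts. For (F1)--(F5) see \cite[Chaps. 1, 2, 4, 5, 7]{bcr98}, and for (F6) see \cite[Sects. 2.2, 3.2, 3.3]{ep05}.
\begin{itemize}
\item[(F1)] A continuous semialgebraic function on $\R^k$ is bounded in absolute value by a polynomial. If $\varphi,\psi$ are two such functions and $\varphi=0$ wherever $\psi=0$, then for every large integer $N$ there is a polynomial $\omega\geq1$ with $|\varphi|^N\leq\omega|\psi|$ (\L ojasiewicz inequality).
\item[(F2)] A closed semialgebraic set is a finite union of sets of the form $\{P_1\geq0,\ldots,P_r\geq0\}$ with polynomials $P_i$.
\item[(F3)] If $\Delta,b$ are polynomials on a real algebraic set, and $\Delta>0$ wherever $b\neq0$, then $\Sigma_1\Delta=b^{2M}+\Sigma_2$ on that set, for some $M\geq1$ and sums of squares of polynomials $\Sigma_1,\Sigma_2$ (Positivstellensatz).
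\item[(F4)] Let $V\subseteq\R^k$ be an irreducible real algebraic set with function field $\kappa$. {\it Generically on $V$} means outside a proper algebraic subset of $V$. For an ordering $\alpha$ of $\kappa$, let $R_\alpha$ be the real closure and let $p_\alpha\in R_\alpha^k$ be the tuple of coordinate functions. Semialgebraic functions extend to $R_\alpha$, and a first-order statement about $p$ holds generically on $V$ if and only if it holds at $p_\alpha$ for every $\alpha$. A semialgebraic function on $V$ satisfies a nonzero polynomial equation over $\kappa$.
\item[(F5)] The orderings of a formally real field $K$ form a compact space in which the sets $\{\alpha:a>_\alpha0\}$ are open. An element that is positive in every ordering is a sum of squares. If $L/K$ is finite, the orderings of $L$ extending $\alpha$ correspond to the $K$-embeddings $L\to R_\alpha$, and their number has the parity of $[L:K]$.
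\item[(F6)] Let $\nu$ be a valuation of $K$ with residue field $\R$, and let $\nu_1,\ldots,\nu_s$ be its extensions to a finite extension $L$.
(a) Fix an extension of $\nu$ to the algebraic closure. Every $K$-embedding of $L$ pulls it back to some $\nu_j$. The number of embeddings that give $\nu_j$ is the ramification index times the residue degree of $\nu_j$.
(b) There is an element of $L$ that is integral at all $\nu_j$ and has arbitrarily prescribed residues.
(c) If $\nu_j$ has residue field $\R$, then $L$ has an ordering compatible with $\nu_j$. Multiplying its sign function by $\psi\circ\nu_j$, where $\psi$ is a homomorphism from the value group to $\{\pm1\}$, gives another such ordering (Baer--Krull).
\end{itemize}

The two questions of this paper can now be stated.
\begin{itemize}
\item[{\bf Q1}] {\it Which maps have a strong $P$ lift?}
\item[{\bf Q2}] {\it Which tensors have the GUS-property and a strong $P$ lift?}
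\end{itemize}

\section{Monoreal Functions}

Let $V\subseteq\R^k$ be an irreducible real algebraic set with function field $\kappa$. The {\it germ} of a semialgebraic function is its class modulo generic equality on $V$. The germs form a $\kappa$-algebra. We say that a semialgebraic map $w:\R^k\to\R^r$ is {\it determined on $V$} if there are polynomials in $(p,y)$ whose only common real zero, for generic $p\in V$, is $y=w(p)$. A tuple of determined maps is determined.

\begin{Lemma}\label{lem-field}
If $w$ is determined on $V$, then the germs of its components generate over $\kappa$ a finite field extension $L$. For every ordering $\alpha$ of $\kappa$, evaluation at $p_\alpha$ is the only $\kappa$-embedding $L\to R_\alpha$. In particular, $\alpha$ extends uniquely to $L$.
\end{Lemma}

{\bf Proof.} The algebra $L=\kappa[w]$ is finite-dimensional by (F4). A sum of squares of germs vanishes only if each term does, so $L$ is a product of formally real fields. A $\kappa$-homomorphism $L\to R_\alpha$ sends $w$ to a common zero of the determining polynomials at $p_\alpha$. By (F4), it is therefore evaluation at $p_\alpha$.

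Each factor of $L$ embeds in some $R_\alpha$, and it does so exactly once. By (F5) its degree is odd, so it embeds in every $R_\alpha$. Two factors would thus give two homomorphisms to the same $R_\alpha$. Hence there is only one factor. \ep

\begin{Lemma}\label{lem-mono}
\begin{itemize}
\item[(i)] If $w$ is continuous and determined on $\R^k$, then every polynomial in $p$ and $w(p)$ is monoreal.
\item[(ii)] If $g$ is monoreal and $V\subseteq\R^k$ is an irreducible real algebraic set, then there is a polynomial whose only real root is $g(p)$ for generic $p\in V$. In particular, $g$ is determined on $V$.
\end{itemize}
Consequently, a continuous function $g$ is monoreal if and only if $g(p)$ is the only real root of some polynomial $P(p,\cdot)$ for generic $p\in\R^k$.
\end{Lemma}

{\bf Proof.} (i) Let $g$ be a polynomial in $p$ and $w(p)$. Let $\chi\in\kappa[y]$ be the characteristic polynomial of its germ in the field $L$ of Lemma \ref{lem-field}, with $V=\R^k$. The non-real embeddings of $L$ into $R_\alpha(\sqrt{-1})$ come in conjugate pairs. So $\chi$ is the product of $y-g(p_\alpha)$ and a polynomial that is nonnegative on $R_\alpha$. By (F4), for generic $p$ we have $(y-g(p))\chi(p,y)\geq0$ for all $y$. Clearing denominators with a square and using continuity gives (\ref{e-mono}).

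(ii) Let $P$ satisfy (\ref{e-mono}). Choose $v\in\R^k$ such that
$$
P(p+\tau v,y)=\sum_j\tau^jP_j(p,y)
$$
does not vanish for all $(p,\tau,y)\in V\times\R\times\R$. Let $j$ be the least index with $P_j\not\equiv0$ on $V\times\R$. Apply (\ref{e-mono}) at $p+\tau v$, divide by $\tau^j$, and let $\tau\downarrow0$. This gives
$$
(y-g(p))P_j(p,y)\geq0\quad\mbox{on }V\times\R.
$$
Thus, for every $\alpha$, the nonzero polynomial $P_j\in\kappa[y]$ changes sign in $R_\alpha$ at $g(p_\alpha)$ and nowhere else. Let $P_*$ be the product of those irreducible factors of $P_j$ over $\kappa$ that have odd multiplicity. Its only root in $R_\alpha$ is $g(p_\alpha)$. Clearing denominators and applying (F4) proves (ii). The last assertion follows from (i) and (ii). \ep

\begin{Theorem}\label{thm-nec}
If $f$ has a strong $P$ lift, then each component of $f$ is a continuous selection of finitely many monoreal functions.
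\end{Theorem}

{\bf Proof.} Write $f=\pi\circ x_{\cal B}\circ\beta$ and $F(x)={\cal B}x^{m-1}$. By Lemma \ref{lem-homeo}, for each nonempty $I$ the map
$$
w^I(p)=\left(F_I^{-1}(-\beta(p)_I),\,0\right)
$$
is defined and continuous on all of $\R^k$, and it is determined on $\R^k$. Put $w^\emptyset=0$. The components of $\pi\circ w^I$ are monoreal by Lemma \ref{lem-mono}(i).

If $I$ is the support of $x_{\cal B}(\beta(p))$, then $x_{\cal B}(\beta(p))=w^I(p)$. So $x_{\cal B}\circ\beta$ is locally bounded. Its graph is closed, and hence it is continuous. The theorem follows. \ep

\section{Solution by Strictly Monotone Equations}

\begin{Definition}
A {\bf gate} is a polynomial map $G:\R^r\times\R^s\to\R^r$, homogeneous of odd degree in all its variables, such that
$$
(y-y')^T(G(y,w)-G(y',w))>0\quad\mbox{for all }w\mbox{ and all }y\neq y'.
$$
\end{Definition}

For a gate, $y^TG(y,0)>0$ when $y\neq0$. By homogeneity there is $C$ such that $y^TG(y,w)>0$ whenever $y\neq0$ and $|y|\geq C|w|$. By Brouwer's theorem and strict monotonicity, $G(\cdot,w)$ has exactly one zero $\gamma_G(w)$. The map $\gamma_G$ is locally bounded and has a closed graph, so it is continuous.

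A {\it tower} is a finite sequence of maps $y^1,\ldots,y^s$ on $\R^k$ of the form
$$
y^j(p)=\gamma_{G_j}\left(W_j(p,y^1(p),\ldots,y^{j-1}(p))\right),
$$
where the $G_j$ are gates and the $W_j$ are polynomial maps. Let ${\cal E}$ be the set of all polynomials in $p$ and the components of a tower. It is a ring of continuous semialgebraic functions, and it is closed under every $\gamma_G$.

The graph of a tower is the real algebraic set defined by the equations $G_j=0$. This has two consequences. A tower is determined on every $V$, so all elements of ${\cal E}$ are monoreal. Also, (F3) holds for $\Delta,b\in{\cal E}$, with sums of squares of elements of ${\cal E}$.

For odd $e$, the map $|y|^{e-1}y-\tau^{e-1}W$ is a gate with parameters $(W,\tau)$. Taking $\tau=1$ gives
\begin{equation}\label{e-radial}
W\in{\cal E}^r\quad\Longrightarrow\quad W/|W|^{1-1/e}\in{\cal E}^r,
\end{equation}
where the value is $0$ at the zeros of $W$. In particular, ${\cal E}$ is closed under odd roots.

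We will show that ${\cal E}$ contains every monoreal function. The first lemma removes denominators.

\begin{Lemma}\label{lem-div}
Let $b,u\in{\cal E}$, and let $h$ be a continuous semialgebraic function such that $bh=u$ and $h=0$ wherever $b=0$. Then $h\in{\cal E}$.
\end{Lemma}

{\bf Proof.} {\bf Part 1}. We show that if $c,s\in{\cal E}$ and $s=0$ wherever $c=0$, then $c$ divides a power of $s$ in ${\cal E}$. By (F3),
$$
\Sigma_1c^2=s^{2M}+\Sigma_2=|W|^2
$$
for a vector $W$ over ${\cal E}$ with first entry $s^M$. The first entry $y_1$ of $W/|W|^{2/3}$ belongs to ${\cal E}$ by (\ref{e-radial}), and $s^{3M}=y_1^3|W|^2=y_1^3\Sigma_1c^2$.

{\bf Part 2}. By (F1) there are $N\geq1$ and a polynomial $\omega\geq1$ such that $h^{2N}(1+h^2)\leq(\omega-1)b^2$. Put
$$
a_1=u^Nb,\qquad a_2=u^{N+1},\qquad D=\omega b^{2N+4}.
$$
Then $D-a_1^2-a_2^2\geq b^{2N+4}$. So (F3) gives
$$
S:=\Sigma_1D=\Sigma_1(a_1^2+a_2^2)+b^{2M}+\Sigma_2 .
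$$
Write $\Sigma_1=\sum_j\tau_j^2$. Then $S=|W|^2$ for a vector $W$ over ${\cal E}$ whose entries include all $\tau_ja_1$ and $\tau_ja_2$. Since $S>0$ wherever $b\neq0$, Part 1 gives $cS=b^t$ for some $c\in{\cal E}$ and $t\geq1$.

Choose an odd $e\geq t$ and apply (\ref{e-radial}) to $W$. Multiply the entries that correspond to $\tau_ja_1$ and $\tau_ja_2$, and sum over $j$. We obtain $\eta\in{\cal E}$ such that, wherever $b\neq0$,
$$
\eta=\Sigma_1a_1a_2S^{1/e-1}=\frac{a_1a_2S^{1/e}}{D}=\frac{h^{2N+1}S^{1/e}}{\omega b^2}.
$$
Therefore
$$
h^{2N+1}=\omega\,\eta\,c^{1/e}\,(b^{1/e})^{2e-t}
$$
wherever $b\neq0$. Both sides vanish where $b=0$. Hence $h^{2N+1}\in{\cal E}$, and so $h\in{\cal E}$. \ep

The next lemma produces a monotone equation from the uniqueness of a real root.

\begin{Lemma}\label{lem-core}
Let $K\supseteq\R$ be a formally real field in which every element has roots of all odd orders. Let $L/K$ be an extension of finite degree $d>1$ to which every ordering of $K$ extends uniquely. Then there are a gate $G$ and vectors $w\in K^s$ and $\theta\in L^r\setminus K^r$ with $G(\theta,w)=0$.
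\end{Lemma}

{\bf Proof.} By (F5), $d$ is odd. Put $e=d-1$. For an ordering $\alpha$ of $K$, let $\sigma_1,\ldots,\sigma_d$ be the $K$-embeddings of $L$ into $C_\alpha=R_\alpha(\sqrt{-1})$, where $\sigma_1$ is the only one with image in $R_\alpha$. We write $\|\cdot\|$ for the modulus on $C_\alpha$ and for the Hermitian norm on $C_\alpha^r$.

For $\xi\in L$, let $\chi_\xi\in K[X]$ be its characteristic polynomial. Let $\Delta(\xi)\in K$ be the sum of the squares of the coefficients of $\chi_\xi-X(X^2+1)^{e/2}$.

{\bf Part 1}. {\it For every $\alpha$ there is $\xi\in L$ such that $\Delta(\xi)$ is infinitesimal in the ordering $\alpha$.}

The elements of $C_\alpha$ whose modulus is bounded by an integer form a valuation ring. Let $\nu$ be the induced valuation of $K$. Its residue field is $\R$, and its value group $\Gamma$ is divisible by every odd integer. Every extension of $\nu$ to $L$ has residue field $\R$ or $\mathbb{C}$.

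Let $\nu'$ be an extension with residue field $\R$ and value group $\Gamma'$. Since $\Gamma'$ is torsion-free, the finite group $\Gamma'/\Gamma$ has no element of odd order greater than one. If $\Gamma'\neq\Gamma$, there is therefore a nontrivial homomorphism $\Gamma'\to\{\pm1\}$ that is trivial on $\Gamma$. By (F6)(c) it gives two orderings of $L$ with the same restriction to $K$, contrary to the hypothesis. So $\Gamma'=\Gamma$, and by (F6)(a) exactly one $\sigma_j$ induces $\nu'$. The complex conjugate of $\sigma_j$ induces the same valuation, so $j=1$.

Thus $\sigma_1$ induces a valuation with residue field $\R$, and $\sigma_2,\ldots,\sigma_d$ induce valuations with residue field $\mathbb{C}$. By (F6)(b), choose $\xi$ with residue $0$ at the former and with residue a square root of $-1$ at each of the latter. Then $\sigma_1\xi$ is infinitesimal. The other $\sigma_j\xi$ form conjugate pairs infinitely close to $\pm\sqrt{-1}$. Hence $\Delta(\xi)$ is infinitesimal.

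{\bf Part 2}. {\it For every real $\varepsilon\in(0,1/2)$ there are $r$ and $\theta\in L^r$ such that, with $z=1+\sum_l\theta_l^2$, in every ordering of $K$,}
\begin{equation}\label{e-theta}
\|\sigma_1\theta\|^2\leq2\varepsilon,\qquad \|\sigma_j\theta\|^2\leq2,\quad \|\sigma_jz\|\leq2\varepsilon\quad(j\geq2).
\end{equation}

By continuity of roots, there is a real $\eta\in(0,1]$ such that, in any ordering, $\Delta(\xi)\leq4\eta$ implies
\begin{equation}\label{e-good}
\|\sigma_1\xi\|^2\leq\varepsilon,\qquad\|1+(\sigma_j\xi)^2\|\leq\varepsilon\quad(j\geq2).
\end{equation}
Indeed, for small $\eta$, exactly one root of $\chi_\xi$ satisfies the first inequality and all others satisfy the second. This statement transfers from $\R$ to $R_\alpha$, and the real root $\sigma_1\xi$ cannot satisfy the second inequality.

By Part 1 and compactness, there are $\xi_1,\ldots,\xi_J\in L$ such that in each ordering at least one $\Delta_i:=\Delta(\xi_i)$ is less than $\eta$. For a positive integer $N$ put
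$$
\rho_i=\frac{(\eta+\Delta_i)^{-N}}{\sum_{l=1}^J(\eta+\Delta_l)^{-N}}\in K.
$$
Then $\sum_i\rho_i=1$, and $0<\rho_i\leq(2\eta/(\eta+\Delta_i))^N$ in every ordering. Cauchy's bound for roots gives $1+\|\sigma_j\xi_i\|^2\leq C(1+\Delta_i)$, with a real constant $C$ that depends only on $d$. Since $\eta(1+\Delta_i)\leq\eta+\Delta_i$, in any ordering with $\Delta_i>4\eta$ we have
$$
\rho_i(1+\|\sigma_j\xi_i\|^2)\leq2C(2/5)^{N-1}.
$$
Choose $N$ so that the right side is at most $\varepsilon/J$.

By (F5), $\rho_i=\sum_la_{il}^2$ with $a_{il}\in K$. Let $\theta$ be the vector of all products $a_{il}\xi_i$. Then
$$
\|\sigma_j\theta\|^2=\sum_i\rho_i\|\sigma_j\xi_i\|^2,\qquad z=\sum_i\rho_i(1+\xi_i^2).
$$
In a given ordering, the indices with $\Delta_i>4\eta$ contribute at most $\varepsilon$ to $\|\sigma_j\theta\|^2$ and to $\|\sigma_jz\|$. The other indices satisfy (\ref{e-good}). This proves (\ref{e-theta}).

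{\bf Part 3}. {\it The vector $\theta$ satisfies an equation with small coefficients.}

Put $\chi=\chi_z$, and consider the vector of polynomials
$$
H(X)=\sum_{j=1}^d\sigma_j(z\theta)\prod_{i\neq j}(X-\sigma_iz).
$$
It is the trace of $z\theta\,\chi(X)/(X-z)$, so it has coefficients in $K$ and does not depend on $\alpha$. Evaluating at $X=\sigma_1z$ shows that $z\chi'(z)\theta=H(z)$; this is the identity behind the rational univariate representation \cite{r99}. Since $\chi(z)=0$,
\begin{equation}\label{e-rur}
\left(z\chi'(z)-d\,\chi(z)\right)\theta=H(z).
\end{equation}

Below, $O(\cdot)$ denotes a bound that holds in every ordering, with a real constant that depends only on $d$ and not on $r$. By (\ref{e-theta}), $\sigma_1z=1+O(\varepsilon)$ and $\sigma_jz=O(\varepsilon)$ for $j\geq2$. So the coefficients of $\chi-X^e(X-1)$ are $O(\varepsilon)$. Hence $X\chi'-d\chi$ has degree $e$, its leading coefficient is $1+O(\varepsilon)$, and its other coefficients are $O(\varepsilon)$. Moreover $\|\sigma_j(z\theta)\|=O(\sqrt\varepsilon)$ for all $j$, so the coefficient vectors of $H$ have norm $O(\sqrt\varepsilon)$. For small $\varepsilon$ we may divide (\ref{e-rur}) by that leading coefficient. We obtain
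\begin{equation}\label{e-small}
z^e\theta=\sum_{a=0}^{e-1}\lambda_az^a\theta+\sum_{a=0}^ez^a\mu_a,\qquad \sum_a\lambda_a^2+\sum_a|\mu_a|^2=O(\varepsilon),
\end{equation}
with $\lambda_a\in K$ and $\mu_a\in K^r$.

{\bf Part 4}. {\it Equation (\ref{e-small}) is an instance of a gate.}

Take real variables $y\in\R^r$ and $w=(\tau,s_0,\ldots,s_{e-1},t_0,\ldots,t_e,w')$. Here $\tau$ and the $s_a$ are scalars, $t_a\in\R^r$, and $w'$ has any length. Put $Q=|y|^2+|w|^2$ and $\delta=1/(6e^2)$, and define
$$
G(y,w)=Q^ey-\delta\sum_{a=0}^{e-1}s_a\tau^{2(e-a)-1}Q^ay-\delta\sum_{a=0}^e\tau^{2(e-a)}Q^at_a .
$$
This map is homogeneous of degree $2e+1$. The Jacobian of $Q^ey$ with respect to $y$ is symmetric and is at least $Q^e$ times the identity. The Jacobians of the $a$th terms of the two sums have operator norms at most $(2a+1)Q^e$ and $2aQ^e$, respectively. These bounds add up to $(2e^2+e)Q^e\leq3e^2Q^e$. So the symmetric part of the Jacobian of $G$ is at least $Q^e/2$ times the identity. Since $Q>0$ for $y\neq0$, $G$ is a gate.

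Now substitute the following elements of $K$:
$$
\tau=\tfrac12,\qquad s_a=\frac{\lambda_a}{\delta\tau^{2(e-a)-1}},\qquad t_a=\frac{\mu_a}{\delta\tau^{2(e-a)}}.
$$
For small $\varepsilon$, the element $1-\tau^2-\sum s_a^2-\sum|t_a|^2$ is positive in every ordering. So it equals $|w'|^2$ for a vector $w'$ over $K$. Then $|w|^2=1$, the value of $Q$ at $y=\theta$ is $z$, and (\ref{e-small}) says that $G(\theta,w)=0$. Finally, $\sigma_1z\geq1>\|\sigma_2z\|$. Hence $z\notin K$, and so $\theta\notin K^r$. \ep

\begin{Theorem}\label{thm-tower}
A function on $\R^k$ is monoreal if and only if it belongs to ${\cal E}$.
\end{Theorem}

{\bf Proof.} We have seen that elements of ${\cal E}$ are monoreal. Let $g$ be monoreal.

{\bf Part 1}. We show that on every irreducible real algebraic set $V\subseteq\R^k$, the germ of $g$ is a quotient $u/b$, where $u\in{\cal E}$ and $b$ is a polynomial that does not vanish identically on $V$.

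Let $K$ be the set of germs of all such quotients, and let $L=K[g]$. Towers are determined on $V$, and so is $g$, by Lemma \ref{lem-mono}(ii). Hence $K$ and $L$ are directed unions of fields of the kind described in Lemma \ref{lem-field}. So they are fields, $L/K$ is finite, and every ordering of $\kappa$ extends uniquely to each of them. It follows that every ordering of $K$ extends uniquely to $L$. Odd roots exist in $K$, because $(u/b)^{1/N}=(ub^{N-1})^{1/N}/b$ for odd $N$.

Suppose that $L\neq K$, and take $G,w,\theta$ from Lemma \ref{lem-core}. Write $w=\tilde w/b$ with $\tilde w\in{\cal E}^s$ and a common polynomial denominator $b$. By homogeneity, $G(b\theta,\tilde w)=0$ generically on $V$. So $b\theta$ is the germ of $\gamma_G(\tilde w)\in{\cal E}^r$, which contradicts $\theta\notin K^r$. Hence $g\in K$.

{\bf Part 2}. We show by Noetherian induction that for every real algebraic set $Z\subseteq\R^k$ some $g_Z\in{\cal E}$ agrees with $g$ on $Z$. The case $Z=\R^k$ is the theorem.

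The empty set is trivial, so let $V$ be an irreducible component of $Z\neq\emptyset$. Take $u$ and $b$ from Part 1. Multiply both by a polynomial that does not vanish identically on $V$, but vanishes on the other components of $Z$ and on the exceptional subset of $V$. Then $bg=u$ on all of $Z$. Replacing $(b,u)$ by $(b^2,bu)$, we may also assume that $b\geq0$.

The set $Z'=Z\cap\{b=0\}$ is a proper algebraic subset of $Z$, so $g_{Z'}$ exists. Put
$$
\varphi=g-g_{Z'},\qquad u'=u-bg_{Z'}\in{\cal E}.
$$
Then $\varphi=0$ on $Z'$ and $b\varphi=u'$ on $Z$. Let $P_Z\geq0$ be a polynomial with zero set $Z$. By (F1) there are an odd $N$ and a polynomial $\omega\geq1$ such that
$$
|u'-b\varphi|^{1/2}\leq\rho:=(\omega P_Z)^{1/N}\in{\cal E}.
$$
The zero set of $b+\rho$ is $Z'$. Define $h=u'/(b+\rho)$ outside $Z'$, and $h=0$ on $Z'$. Outside $Z'$,
$$
|h|\leq\frac{b|\varphi|+\rho^2}{b+\rho}\leq|\varphi|+\rho,
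$$
so $h$ is continuous. Also $(b+\rho)h=u'$ everywhere. Lemma \ref{lem-div} gives $h\in{\cal E}$. Since $h=\varphi$ on $Z$, we can take $g_Z=g_{Z'}+h$. \ep

\begin{Corollary}\label{cor-id}
The monoreal functions on $\R^k$ form a ring. The composition of a monoreal function with a polynomial map is monoreal. A monoreal function that vanishes on a nonempty open set vanishes identically.
\end{Corollary}

{\bf Proof.} The first two assertions are clear for ${\cal E}$. By Lemma \ref{lem-field}, the germ on $\R^k$ of a monoreal function is zero or invertible. If the function vanishes on an open set, the germ is not invertible. So the function vanishes generically, and by continuity everywhere. \ep

\section{Answer to {\bf Q1}}

We now assemble a strong $P$ tensor. A {\it triangular system} is built in finitely many steps. Each step adds a group $Y$ of new variables to the earlier variables $x$, together with a block of as many functions. Two kinds of block are allowed:
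\begin{itemize}
\item an {\it input block} $Y-b(p)$, where $Y$ is a scalar and $b$ is a polynomial;
\item an {\it internal block} $H(Y,x)$, which is a homogeneous polynomial map of odd degree in $(Y,x)$ and is a $P$-function of $Y$ on the whole space for every real $x$.
\end{itemize}
For given $p$, a solution is a nonnegative vector at which each group of variables is complementary to its block, that is, $Y\geq0$, $H\geq0$ and $Y^TH=0$ for the corresponding block $H$.

\begin{Lemma}\label{lem-tri}
A triangular system has exactly one solution $x(p)$ for every $p$. There are a strong $P$ tensor ${\cal B}$ and a polynomial map $\beta$ with $x(p)=x_{\cal B}(\beta(p))$.
\end{Lemma}

{\bf Proof.} Let $D$ be an odd common multiple of the degrees of the blocks. Replace each input block by $Y^D-b(p)^D$, and each internal block $H$ by $H^{[D/\deg H]}$. This changes neither the signs of the blocks nor the signs of their differences. So the solutions are unchanged, and each block remains a $P$-function of its own variables.

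The system is now TCP$(\beta(p),{\cal B})$ for a tensor ${\cal B}$ of order $D+1$, where $\beta(p)$ has entries $-b(p)^D$ and $0$. For two distinct real vectors, the first group of variables in which they differ contains an index as required in the definition of a $P$-function. So ${\cal B}$ is a strong $P$ tensor, and the solution exists and is unique. \ep

Let ${\cal L}$ be the set of functions $\ell(x(p))$, where $x(p)$ is the solution of a triangular system and $\ell$ is a linear form. Systems can be concatenated, so ${\cal L}$ is a vector space. It contains every polynomial $b=b_+-(-b)_+$. The internal block $Y-\ell(x)$ has the solution $Y=\ell(x)_+$, so ${\cal L}$ is closed under maxima and minima.

\begin{Lemma}\label{lem-EL}
${\cal E}\subseteq{\cal L}$.
\end{Lemma}

{\bf Proof.} {\bf Part 1}. We first show that every element of ${\cal E}$ is a polynomial in elements of ${\cal L}$. Since $1\in{\cal L}$, such a polynomial can be written as a form of any sufficiently large degree in the variables of a triangular system.

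By induction along a tower, it suffices to treat $y=\gamma_G(W)$, where the entries of $W$ are polynomials in elements of ${\cal L}$. By (F1), choose a polynomial $M(p)$ with $y+M{\bf 1}\geq0$. Write $W$ and $M$ as forms $\tilde W(x)$ and $\tilde M(x)$ of one odd degree $e$, and add the block
$$
G\left(Y^{[e]}-\tilde M(x){\bf 1},\ \tilde W(x)\right).
$$
It is homogeneous of odd degree. It is a $P$-function of $Y$, because $G$ is strictly monotone and $Y_i\mapsto Y_i^e$ is strictly increasing. At $x=x(p)$ it vanishes for the nonnegative vector $Y$ with $Y^{[e]}=y+M{\bf 1}$, which is therefore its solution. So $y=Y^{[e]}-M{\bf 1}$ has the required form.

{\bf Part 2}. Let $g\in{\cal E}$, and choose a polynomial $s>|g|$. By (F3) with $b=1$, we have $\Sigma_1(s^2-g^2)=1+\Sigma_2$. The function $\Sigma_1$ has no zero, so $1/\Sigma_1\in{\cal E}$ by Lemma \ref{lem-div}. Hence
$$
s^2-g^2=\Sigma_1(1+\Sigma_2)/\Sigma_1^2
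$$
is a sum of squares in ${\cal E}$. So there is $v\in{\cal E}^r$ with $v_1=g$ and $|v|=s$.

By Part 1, $v$ is a vector of forms $\tilde v(x)$ of some even degree $e$. The polynomials $s$ and $s^e$ lie in ${\cal L}$. After enlarging the system, they are the values of {\it linear} forms $\ell_1(x)$ and $\ell_2(x)$. Add the block
$$
|Y-\ell_1(x){\bf 1}|^e\,(Y-\ell_1(x){\bf 1})-\ell_2(x)\tilde v(x).
$$
It is homogeneous of odd degree $e+1$ and strictly monotone in $Y$. At $x=x(p)$ it vanishes for $Y=v+s{\bf 1}\geq0$, because $|v|^ev=s^ev$. Thus $g=Y_1-s\in{\cal L}$. \ep

\begin{Theorem}\label{thm-main}
For a map $f:\R^k\to\R^l$, the following are equivalent:
\begin{itemize}
\item[(i)] $f$ has a strong $P$ lift;
\item[(ii)] $f$ has a strong $P$ lift in which $\pi$ is linear;
\item[(iii)] each component of $f$ is a continuous selection of finitely many monoreal functions on $\R^k$.
\end{itemize}
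\end{Theorem}

{\bf Proof.} Clearly (ii) implies (i), and (i) implies (iii) by Theorem \ref{thm-nec}. To deduce (ii) from (iii), it suffices by Lemma \ref{lem-tri} to show that a continuous selection $f$ of monoreal functions $g_1,\ldots,g_J$ lies in ${\cal L}$. By Theorem \ref{thm-tower} and Lemma \ref{lem-EL}, each $g_j$ lies in ${\cal L}$.

Partition $\R^k$ into finitely many connected semialgebraic sets on which all differences $g_i-g_j$ have constant sign. On each set, $f$ coincides with a single $g_j$. So $f$ is semialgebraic, and the sets $X_j=\{f=g_j\}$ are closed and semialgebraic. We discard any $g_j$ with $X_j=\emptyset$.

By (F2), $X_j$ is the zero set of a function $\delta_j=\min_a\max_b\,(P_{jab})_+$, with finitely many polynomials $P_{jab}$. By (F1) there are an odd $N$ and a polynomial $\omega\geq1$ such that, for all $j$,
$$
|f-g_j|\leq\rho_j:=(\omega\delta_j)^{1/N}=\min_a\max_b\left((\omega P_{jab})^{1/N}\right)_+ .
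$$
The odd roots lie in ${\cal E}$, so $\rho_j\in{\cal L}$. Now $g_j+\rho_j\geq f$ everywhere, with equality on $X_j$. Therefore $f=\min_j(g_j+\rho_j)\in{\cal L}$. \ep

\begin{Example}
Every continuous function on $\R^k$ that is generically a quotient $u/b$ of polynomials is monoreal: take $P=b(by-u)$. So it has a strong $P$ lift, even when the zero set of $b$ cannot be avoided, as for $p_1^3/(p_1^2+p_2^2)$.

On the other hand, no function on $\R$ with a strong $P$ lift agrees with $\sqrt p$ on an interval. Otherwise some monoreal $g$ would satisfy $g^2=p$ on a smaller interval, and hence on all of $\R$ by Corollary \ref{cor-id}. This is impossible for $p<0$.
\end{Example}

\section{Answer to {\bf Q2} and Related Properties}

\begin{Theorem}\label{thm-stw}
Let ${\cal A}\in T_{m,n}$ and $F(x)={\cal A}x^{m-1}$. The following are equivalent:
\begin{itemize}
\item[(i)] ${\cal A}$ has the GUS-property and a strong $P$ lift;
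\item[(ii)] for every nonempty $I\subseteq[n]$, the map $F_I$ is a bijection of $\R^I$, and $\det F_I'\geq0$ on $\R^I$.
\end{itemize}
Moreover, a tensor with the GUS-property has a strong $P$ lift if and only if every $F_I$ is injective on $\R^I$.
\end{Theorem}

{\bf Proof.} {\bf Part 1}. We prove the last assertion. Let ${\cal A}$ have the GUS-property. If every $F_I$ is injective, then every $F_I$ is a homeomorphism by Lemma \ref{lem-homeo}. The proof of Theorem \ref{thm-nec} then applies to ${\cal A}$, with $\beta$ and $\pi$ the identity. So $x_{\cal A}$ satisfies condition (iii) of Theorem \ref{thm-main}, and it has a strong $P$ lift.

Conversely, suppose that $x_{\cal A}$ has a strong $P$ lift. Fix $I$ and $i\in I$, and put $I^c=[n]\setminus I$. For $a\in\R^I$ and $b\in\R^{I^c}$, let
$$
q(a,b)=-F(a,0)+(0,b).
$$
If $a,b\geq0$, then $x_{\cal A}(q(a,b))=(a,0)$. By Theorem \ref{thm-nec}, the nonnegative orthant is covered by finitely many closed sets $\{(a,b):g(q(a,b))=a_i\}$ with $g$ monoreal. One of them has an interior point. By Corollary \ref{cor-id}, the corresponding $g$ satisfies
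$$
g(q(a,b))=a_i\quad\mbox{for all real }a,b.
$$
Taking $b=F(a,0)_{I^c}$ gives $a_i=g(-F_I(a),0)$. This holds for every $i\in I$, with a suitable $g$, so $F_I$ is injective.

It remains to prove the following: {\it if every $F_I$ is injective, then ${\cal A}$ has the GUS-property if and only if $\det F_I'\geq0$ for all $I$.} Assume from now on that every $F_I$ is injective. Then $d=m-1$ is odd, and each $F_I$ is a homeomorphism. So $\det F_I'$ does not take both signs, and by Sard's theorem it is not identically zero. Consider the normal map
$$
\Phi(z)=F(z_+)+(z-z_+)^{[d]},
$$
in the spirit of \cite{mk77}. The map $z\mapsto z_+$ is a bijection from $\Phi^{-1}(-q)$ to the solution set of TCP$(q,{\cal A})$. On the orthant $\{z_I\geq0,\ z_{I^c}\leq0\}$, the map $\Phi$ is block triangular and injective. In the interior of that orthant, $\det\Phi'(z)$ is a positive multiple of $\det F_I'(z_I)$, and it is positive for $I=\emptyset$.

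{\bf Part 2}. Suppose that ${\cal A}$ has the GUS-property. Then $\Phi$ is a continuous bijection, and hence a homeomorphism. It preserves orientation on the negative orthant, and therefore everywhere. So $\det F_I'$ is positive somewhere, and thus nonnegative everywhere.

{\bf Part 3}. Suppose that $\det F_I'\geq0$ for all $I$, so that each $F_I$ has Brouwer degree $1$. Let $e_i$ denote a unit coordinate vector. We claim that
\begin{equation}\label{e-sign}
i\in I,\quad F_I(x)=-e_i\quad\Longrightarrow\quad x_i<0.
\end{equation}
This is clear if $I=\{i\}$. Otherwise put $J=I\setminus\{i\}$, and write $F_I=(H,h)$, where $h$ is the $i$th component. The zero set of $H$ is the line $\R x$. We have $x_i\neq0$, because $F_J$ vanishes only at $0$.

Suppose that $x_i>0$. Then $h(z)$ and $-z_i$ have the same sign on $\R x$. So the two homotopies
$$
\left(H(z),\,(1-\lambda)h(z)-\lambda z_i\right),\qquad \left(H(z_J,(1-\lambda)z_i),\,-z_i\right),\qquad 0\leq\lambda\leq1,
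$$
vanish only at $z=0$. They join $F_I$ to the map $(F_J(z_J),-z_i)$, which has degree $-1$. This contradiction proves (\ref{e-sign}).

The map $\Phi$ is positively homogeneous and vanishes only at $0$, so it is proper. We show by induction on $n$ that its degree is $1$. The case $n=1$ is clear. By (\ref{e-sign}) and injectivity of the $F_I$, the only solution of TCP$(e_n,{\cal A})$ is $0$. So $\Phi^{-1}(-e_n)=\{-e_n\}$. Near $-e_n$, with $z=(\hat z,z_n)$,
$$
\Phi(z)=\left(\hat\Phi(\hat z),\ F_n(\hat z_+,0)+z_n^d\right),
$$
where $\hat\Phi$ is the normal map of the principal sub-tensor indexed by $[n-1]$. Scaling the term $F_n$ down to zero creates no new preimage of $-e_n$. Hence $\deg\Phi=\deg\hat\Phi=1$.

Every fibre of $\Phi$ is finite. Almost every value has all its preimages in open orthants, with $\det\Phi'>0$ there. The image of any open set contains such values, so the local degree of $\Phi$ at every point is at least $1$. The local degrees over any fibre add up to $1$. Hence every fibre is a single point, and ${\cal A}$ has the GUS-property. \ep

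For $m=2$, condition (ii) says that all principal minors are positive. For odd $m$ it never holds, so no tensor of odd order has a strong $P$ lift. This applies in particular to the third order tensor with the GUS-property in \cite{bhw16}. The following examples show that, in even order, condition (ii) lies strictly between the strong $P$ property and the GUS-property.

\begin{Example}
Let $M$ be a $P$-matrix, and let $F(x)=|x|^2Mx$. Each $F_I$ is the composition of the orientation-preserving bijections $x\mapsto|x|^2x$ and $M_{II}$. So the corresponding fourth order tensor has the GUS-property and a strong $P$ lift. For
$$
M=\left(\begin{array}{cc}1&-2\\0&1\end{array}\right)
$$
we have $\partial F_1/\partial x_1=3x_1^2-4x_1x_2+x_2^2$, which equals $-3$ at $(2,3)$. Thus this tensor is not a strong $P$ tensor.
\end{Example}

\begin{Example}\label{exam-open}
Bai, Huang and Wang \cite{bhw16} showed that
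$$
F(x)=\left(\begin{array}{c}x_1^3-x_2^3+x_1x_2^2\\ x_2^3-x_1^3+x_1^2x_2\end{array}\right)
$$
comes from a $P$ tensor that is not a strong $P$ tensor. The symmetric part of $F'(x)$ has diagonal entries $3x_1^2+x_2^2$ and $x_1^2+3x_2^2$, whose product is at least $3|x|^4$. Its off-diagonal entry is $2x_1x_2-\frac32|x|^2$, which has absolute value at most $\frac32|x|^2$ for $x\geq0$. So the symmetric part is positive definite on $\R^2_+\setminus\{0\}$, and $F$ is strictly monotone on $\R_+^2$. This gives uniqueness, and the $P$ property gives solvability. Hence the tensor has the GUS-property.

However, $\det F'(1,-1)=-9$, so by Theorem \ref{thm-stw} it has no strong $P$ lift. The $P$ property, the positive definiteness above and the sign of this determinant all persist under small perturbations. Hence there is a nonempty open subset of $T_{4,2}$ consisting of $P$ tensors that have the GUS-property and no strong $P$ lift.
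\end{Example}

The same obstruction can be seen in a single instance with rational data.

\begin{Theorem}\label{thm-num}
A real number $\xi\geq0$ is a coordinate of $x_{\cal A}(q)$, for some strong $P$ tensor ${\cal A}$ with rational entries and some rational $q$, if and only if $\xi$ is algebraic and has no other real conjugate over $\mathbb{Q}$.
\end{Theorem}

{\bf Proof.} Let $x=x_{\cal A}(q)$ have support $I$; the case $I=\emptyset$ is trivial. Then $x_I$ is the only real solution of the rational system $F_I(x_I)=-q_I$. By the Tarski transfer principle its coordinates are algebraic. A real embedding of the number field $\mathbb{Q}(x)$ sends $x_I$ to a real solution, so there is just one such embedding, and the degree of the field is odd. For a coordinate $\xi$, the degree $[\mathbb{Q}(x):\mathbb{Q}(\xi)]$ is then odd as well. So every real embedding of $\mathbb{Q}(\xi)$ extends to a real embedding of $\mathbb{Q}(x)$. Hence $\xi$ has no other real conjugate.

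Conversely, suppose that the minimal polynomial $P$ of $\xi$ has no other real root. Then its degree $d$ is odd, and $(y-\xi)P(y)>0$ for $y\neq\xi$. We use a multiplier of the kind employed for convexification in \cite{ks15}. Put $H(y)=P(y)(1+(y-c)^2)^N$. The derivative $H'$ has the sign of
$$
P'(y)(1+(y-c)^2)+2N(y-c)P(y).
$$
The set $\{P'\leq0\}$ is compact and does not contain $\xi$. So for $c=\xi$ and large $N$, the displayed polynomial is positive on $\R$. Its degree $d+1$ and leading coefficient $d+2N$ do not depend on $c$, so it remains positive for a rational $c$ close to $\xi$.

With these choices, $H$ is a monic rational polynomial of odd degree $D=d+2N$ with $H'>0$. The form $x_2^DH(x_1/x_2)$ is strictly increasing in $x_1$ for every real $x_2$. Therefore
$$
F(x)=\left(x_2^DH(x_1/x_2),\ x_2^D\right)
$$
comes from a rational strong $P$ tensor. For $q=(0,-1)^T$ the solution is $(\xi,1)^T$. \ep

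\section{Conclusions}

We have determined which maps can be obtained from strong $P$ tensors with auxiliary variables and polynomial substitutions. Their components are exactly the continuous selections of finitely many monoreal functions. As a result, the $P$-matrix theorem has a counterpart in every order: the tensors with the GUS-property and a strong $P$ lift are those whose principal sub-tensors are orientation-preserving bijections.

These results concern the $P$-function property on all of $\R^n$, as in the definition of strong $P$ tensors. Example \ref{exam-open} shows that the obstruction disappears if that property is required only on the nonnegative orthant.

Our construction uses compactness and the Positivstellensatz, and it gives no bound on the size of a lift. We do not know whether a fixed order, such as four, is always enough. The function $p^{1/5}$ is a natural test case for that question.

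\end{document}
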